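# Bounding the Probability of Benefit: A proof one individual at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a treatment helps a given person depends on two outcomes, only one of which is ever seen. Mueller, Li, and Pearl bounded the fraction of people helped, the probability of necessity and sufficiency (PNS), using experimental data, observational data, and a covariate. We give a self-contained proof of their theorem in a few lines. Each bound is built from four terms. When the terms are evaluated on a single individual, the last two repeat the first two, and the first two are evident bounds. Averaging finishes the proof. The same observation yields the back-door version of the theorem and shows that the bounds are attained.

## 1 INTRODUCTION

Clinical trials report how many patients recover, while patients want to know whether the treatment will be the reason they recover. Suppose that half of the patients in each arm of a trial get well. The drug may do nothing at all. It may also cure half of the population and harm the other half. The trial places the fraction who benefit anywhere between 0% and 50%.

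Now suppose half of the patients carry a genetic marker. Carriers recover at a rate of 70% with the drug and 40% without it. For non-carriers the rates are 30% and 60%. The range shrinks to [15%, 45%]. Records of patients who chose their own treatment can shrink it again, to [20%, 40%] in the example of Section 4.

The main theorem of Mueller, Li, and Pearl [2021, Theorem 4] is the general form of this calculation. Their proof quotes eight inequalities from [Li and Pearl, 2019] and averages them over the covariate. The substance lies in the four inequalities that involve observational data.

We show that, for an individual, these four are copies of the other four. The complete proof is Appendix A, which relies on no earlier bound. We also prove the other three theorems of [Mueller et al., 2021], keeping their numbering. The bounds themselves are all known, and our contribution is the argument.

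## 2 PRELIMINARIES AND RELATED WORK

We work in a structural causal model [Pearl, 2009] with binary treatment $X$ and binary outcome $Y$, coded so that $x=y=1$ and $x'=y'=0$. An *individual* is a value of the exogenous variables. The outcome under treatment $x$ is $Y_x$, and $y_x$ abbreviates the event $Y_x=y$. Other subscripts are read in the same way.

Covariates are discrete. Terms of weight zero are omitted from sums, and the conditional probabilities in the remaining terms are assumed to be defined.

**Definition 1 (PNS)** [Pearl, 1999]. The probability of necessity and sufficiency is $\text{PNS}=P(y_x,y'_{x'})$.

**Definition 2 (Consistency).** A variable $V$ obeys consistency if $V=V_x$ whenever $X=x$, and $V=V_{x'}$ whenever $X=x'$.

Every variable of a structural model obeys consistency, because setting $X$ to the value it already has changes nothing.

**Definition 3 (Back-door criterion)** [Pearl, 2009]. A set $Z$ satisfies the back-door criterion if it contains no descendant of $X$ and blocks every path between $X$ and $Y$ that has an arrow into $X$.

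For such a set, $Y_x\perp X\mid Z$ and $Y_{x'}\perp X\mid Z$ [Pearl et al., 2016, Theorem 4.3.1]. We use this fact only for Theorem 5.

Tian and Pearl [2000] obtained the following bounds by linear programming:

$$
\text{PNS}\ \ge\ \max\left\{\begin{array}{c}0\\ P(y_x)-P(y_{x'})\\ P(y)-P(y_{x'})\\ P(y_x)-P(y)\end{array}\right\},\tag{1}
$$

$$
\text{PNS}\ \le\ \min\left\{\begin{array}{c}P(y_x)\\ P(y'_{x'})\\ P(x,y)+P(x',y')\\ P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\end{array}\right\}.\tag{2}
$$

Li and Pearl [2019] proved them analytically within a subpopulation. Covariates had also been used to narrow bounds on probabilities of causation by Kuroki and Cai [2011] and by Dawid et al. [2017].

The simplest earlier derivation we know, and the closest to ours, is that of Dawid and Senn [2023, Section 5]; see also [Dawid and Musio, 2021]. It treats the naturally chosen treatment as one more covariate. Ge and Díaz [2026, Proposition 2.5] give the covariate-specific form. Shu and Li [2026] likewise split by treatment group, for multi-valued variables. This route reaches (1) and (2) in three steps:

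1. Apply the Fréchet inequalities within each treatment group.
2. Recover the unobserved terms $P(y_x,x')$ and $P(y_{x'},x)$ from the two data sources.
3. Add the two groups' bounds and rearrange the sums into (1) and (2).

Our proof needs only the pointwise form of the Fréchet inequalities, and replaces steps 2 and 3 by a substitution. The result of that substitution, display (10), is an individual-level counterpart of the averaged identities in [Dawid and Senn, 2023, Section 5.5].

Two general ideas are also borrowed. Averaging a pointwise inequality is the easy half of linear programming duality, and Ji et al. [2023] use it for covariate-assisted bounds. That stratifying cannot widen such bounds is a standard convexity argument, found for example in [Sun and Zhang, 2026].

## 3 BOUNDS WITH CAUSAL DIAGRAM

### 3.1 With a covariate $Z$

#### 3.1.1 Non-descendant $Z$

**Theorem 4** [Mueller et al., 2021]. *Let $P$ be compatible with a causal diagram $G$, and suppose no variable in the set $Z$ is a descendant of $X$. Then $L\le\text{PNS}\le U$, where*

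$$
L=\sum_z\max\left\{\begin{array}{c}0\\ P(y_x|z)-P(y_{x'}|z)\\ P(y|z)-P(y_{x'}|z)\\ P(y_x|z)-P(y|z)\end{array}\right\}P(z),\tag{3}
$$

$$
U=\sum_z\min\left\{\begin{array}{c}P(y_x|z)\\ P(y'_{x'}|z)\\ P(x,y|z)+P(x',y'|z)\\ P(y_x|z)-P(y_{x'}|z)+P(x,y'|z)+P(x',y|z)\end{array}\right\}P(z).\tag{4}
$$

*Moreover, $[L,U]$ lies inside the interval given by (1) and (2).*

*Proof.* Given in Appendix A. ∎

Taking $Z$ empty gives (1) and (2), so the Tian–Pearl bounds are proved along the way.

The proof works for any discrete random variable $Z$ in the model, even a counterfactual one. The graphical hypothesis serves to make the bounds computable from data. It gives $Z_x=Z$, so that $P(y_x|z)$ is the recovery rate of stratum $z$ in the treated arm of an experiment, and likewise for $x'$.

#### 3.1.2 Back-door $Z$

When $Z$ removes all confounding, no experiment is needed.

**Theorem 5** [Mueller et al., 2021]. *If $Z$ satisfies the back-door criterion, the bounds of Theorem 4 equal*

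$$
L=\sum_z\max\{0,\;P(y|x,z)-P(y|x',z)\}\,P(z),\tag{5}
$$

$$
U=\sum_z\min\{P(y|x,z),\;P(y'|x',z)\}\,P(z).\tag{6}
$$

*Proof.* Given in Appendix B. ∎

### 3.2 Mediation

We include the two mediator theorems for completeness. Their additional terms come from stratifying on $(Z_x,Z_{x'})$, as in the original proofs, and we claim no simplification of that step. Both $z$ and $w$ range over the values of $Z$.

#### 3.2.1 Partial mediator

**Theorem 6** [Mueller et al., 2021]. *Suppose $Y_x\perp(X,Z_{x'})\mid Z_x$ and $Y_{x'}\perp(X,Z_x)\mid Z_{x'}$. Then PNS satisfies (1), (2), and*

$$
\text{PNS}\le\sum_{z,w}\min\{P(y|z,x),P(y'|w,x')\}\,\min\{P(z_x),P(w_{x'})\}.\tag{7}
$$

*Proof.* Given in Appendix C. ∎

#### 3.2.2 Pure mediator

**Theorem 7** [Mueller et al., 2021]. *Suppose $G$ is the unconfounded chain $X\to Z\to Y$. Then PNS satisfies (1), (2), and*

$$
\text{PNS}\le\sum_{z\ne w}\min\{P(y|z),P(y'|w)\}\,\min\{P(z|x),P(w|x')\}.\tag{8}
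$$

*Proof.* Given in Appendix D. ∎

## 4 EXAMPLE

Return to the genetic marker. Among carriers who choose their own treatment, let the cells $(x,y)$, $(x,y')$, $(x',y)$, $(x',y')$ have probabilities $0.6, 0.1, 0.2, 0.1$. Among non-carriers, let them be $0.1, 0.4, 0.4, 0.1$. With the trial results of Section 1, the terms of the bounds are as follows.

| Group | Lower terms | Upper terms | Interval |
|---|---|---|---|
| Carriers | $0,\ 0.3,\ 0.4,\ -0.1$ | $0.7,\ 0.6,\ 0.7,\ 0.6$ | $[0.4,\ 0.6]$ |
| Non-carriers | $0,\ -0.3,\ -0.1,\ -0.2$ | $0.3,\ 0.4,\ 0.2,\ 0.5$ | $[0,\ 0.2]$ |
| Pooled | $0,\ 0,\ 0.15,\ -0.15$ | $0.5,\ 0.5,\ 0.45,\ 0.55$ | $[0.15,\ 0.45]$ |

The last row gives the Tian–Pearl interval. Theorem 4 averages the first two intervals and gives $[0.2,0.4]$.

In every list, the last two terms have the same sum as the first two. This is what remains, after averaging, of the fact that for each individual they are the same two numbers.

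## 5 DISCUSSION

If the observational terms only repeat the experimental ones, how can they improve the bounds? The order in which they repeat them depends on the treatment the individual chose. For instance, $Y-Y_{x'}$ equals the individual effect for those who took the drug and equals zero for the rest. If the drug tends to help those who take it and harm those who refuse it, the mean of this term exceeds both zero and the average effect. Under the back-door criterion, the choice says nothing further about either outcome once $Z$ is known, and the advantage disappears.

The four terms of each bound are exactly the four ways of selecting one of two evident bounds in each of two treatment groups. This also explains the known sharpness of the bounds [Tian and Pearl, 2000; Ge and Díaz, 2026].

**Proposition 8.** *Each of $L$ and $U$ is the PNS of some joint distribution of $(X,Z,Y_x,Y_{x'})$ that reproduces $P(X,Y,Z)$, $P(y_x|z)$, and $P(y_{x'}|z)$.*

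*Proof.* Given in Appendix E. ∎

The proposition concerns these data alone. A particular diagram may impose further constraints that exclude the attaining distributions.

## 6 CONCLUSION

The covariate bounds of Mueller, Li, and Pearl are averages of inequalities that hold for every individual. At that level, consistency turns the four observational inequalities into the four experimental ones. This one fact accounts for the validity of the bounds, their back-door form, and their sharpness.

## A Proof of Theorem 4

Put $a=Y_x$, $b=1-Y_{x'}$, and $d=Y_x-Y_{x'}$. The indicator of benefit is $B=ab$, so $\text{PNS}=E[B]$. Since the outcomes are $0$ or $1$,

$$
\max\{0,d\}=B=\min\{a,b\}.\tag{9}
$$

Let $K$ be the indicator of $X=Y$. The terms in the braces of (3) and (4) are, in order, the means given $z$ of the entries of

$$
\ell=(0,\ d,\ Y-Y_{x'},\ Y_x-Y),\qquad u=(a,\ b,\ K,\ d+1-K).
$$

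By consistency, $X=x$ gives $Y=Y_x$ and $K=a$, while $X=x'$ gives $Y=Y_{x'}$ and $K=b$. Substituting, and using $d+1=a+b$, we get

$$
\begin{array}{c|c|c}
 & \ell & u\\ \hline
X=x & (0,\ d,\ d,\ 0) & (a,\ b,\ a,\ b)\\
X=x' & (0,\ d,\ 0,\ d) & (a,\ b,\ b,\ a)
\end{array}\tag{10}
$$

So by (9), every individual satisfies $\ell_i\le B\le u_i$ for all $i$. Taking means given $z$,

$$
\max_i E[\ell_i|z]\ \le\ E[B|z]\ \le\ \min_i E[u_i|z].\tag{11}
$$

Multiplying by $P(z)$ and summing gives $L\le\text{PNS}\le U$.

Finally, each term of (1) is $\sum_z E[\ell_i|z]P(z)\le L$, and each term of (2) is $\sum_z E[u_i|z]P(z)\ge U$. This is the containment. ∎

## B Proof of Theorem 5

Given $z$, each of $Y_x$ and $Y_{x'}$ is independent of $X$. Hence $a$, $b$, and $d$ each have the same mean in the two rows of (10). In each list, the third and fourth means are therefore weighted averages of the first two, with weights $P(x|z)$ and $P(x'|z)$. Deleting them changes neither the maximum nor the minimum.

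Independence and consistency also give $P(y_x|z)=P(y|x,z)$ and $P(y_{x'}|z)=P(y|x',z)$. The remaining terms are thus those of (5) and (6). ∎

## C Proof of Theorem 6

Bounds (1) and (2) are Theorem 4 with an empty covariate set. For (7), let $s$ be an event $\{Z_x=z,\,Z_{x'}=w\}$ of positive probability. Averaging $B\le a$ and $B\le b$ over $s$, and using $P(s)\le\min\{P(z_x),P(w_{x'})\}$, gives

$$
E[B|s]\,P(s)\le\min\{P(y_x|s),P(y'_{x'}|s)\}\,\min\{P(z_x),P(w_{x'})\}.\tag{12}
$$

The independence hypothesis, used twice, and then consistency give

$$
P(y_x|s)=P(y_x|z_x)=P(y_x|z_x,x)=P(y|z,x).
$$

Symmetrically, $P(y'_{x'}|s)=P(y'|w,x')$. Summing (12) over $s$ proves (7), since pairs with $P(s)=0$ add only nonnegative terms to the right side. ∎

## D Proof of Theorem 7

Bounds (1) and (2) hold as before. In the chain, $Z=f(X,\varepsilon_Z)$ and $Y=g(Z,\varepsilon_Y)$, with $X,\varepsilon_Z,\varepsilon_Y$ mutually independent. Thus $P(z_x)=P(z|x)$ and $P(w_{x'})=P(w|x')$.

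On the event $s$ of Appendix C, we have $Y_x=g(z,\varepsilon_Y)$ and $Y_{x'}=g(w,\varepsilon_Y)$. If $z=w$, these agree and $B=0$. Since $\varepsilon_Y$ is independent of $(Z,Z_x,Z_{x'})$, we also have $P(y_x|s)=P(y|z)$ and $P(y'_{x'}|s)=P(y'|w)$. Summing (12) over $z\ne w$ gives (8). ∎

## E Proof of Proposition 8

Within each cell of $(X,Z)$, let $m$ be the smaller of the masses of the types $(Y_x,Y_{x'})=(1,0)$ and $(0,1)$. Subtract $m$ from both, and add $m$ to each of $(1,1)$ and $(0,0)$. This preserves the distribution of $Y_x$ and that of $Y_{x'}$ in the cell, and hence all the data.

Each cell now lacks either type $(1,0)$, so that $B=0$ there, or type $(0,1)$, so that $B=d$ there. The entries of $\ell$ in (10) cover all four ways of assigning $0$ or $d$ to the two rows. So in each stratum $z$ there is an $i$ with $B=\ell_i$ almost surely. The left inequality of (11) becomes an equality, and $\text{PNS}=L$.

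For $U$, move mass in the opposite direction until each cell lacks either type $(1,1)$, so that $B=a$, or type $(0,0)$, so that $B=b$. The entries of $u$ cover all four assignments of $a$ or $b$ to the two rows. The right inequality of (11) becomes an equality, and $\text{PNS}=U$. ∎
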